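\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\bP}{\mathbf P}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bSig}{\boldsymbol\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{\bf The Null Tail of the Cauchy-Combined Random Projection Test
via Scale Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

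\begin{document}
\maketitle

\begin{abstract}
Two high-dimensional means can be compared by running Hotelling's test on
several random projections and merging the $p$-values with the Cauchy rule.
\citet{Ouyang2026} proved that, for Gaussian data with fixed sample sizes and a
fixed number of projections, the null probability that this statistic exceeds
$u$ is asymptotic to the Cauchy tail when $u\to\infty$ and the dimension $p$
satisfies $p/\log u\to\infty$. We give a short, elementary proof that involves
no tail estimates. Because Hotelling's statistic is scale invariant, every event
determined by the $p$-values is a cone in the space of projected data, and the
Gaussian measure of a cone is controlled by the condition number of the
covariance matrix. It follows that each such event has the probability it would
have under independence, up to a factor $1+O(p^{-1/2})$. Under the same
assumptions on the model, the Cauchy approximation therefore holds uniformly
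over all real $u$, with no relation between $u$ and $p$.
\end{abstract}

\noindent\textbf{Keywords:} Cauchy combination; Condition number; Hotelling's
test; Random projection; Scale invariance

\section{Introduction}

The comparison of two population means is a basic task of multivariate analysis,
and it often has to be carried out with more variables than observations. Given
independent samples $\bx_1,\ldots,\bx_{n_1}$ and $\by_1,\ldots,\by_{n_2}$ in
$\RR^p$ with means $\bmu_1$ and $\bmu_2$, the problem is to test
\begin{align}\label{eq:h0}
H_0:\bmu_1=\bmu_2\quad\text{against}\quad H_1:\bmu_1\ne\bmu_2 .
\end{align}
The statistic of \citet{Hotelling1931} inverts the pooled sample covariance
matrix, so it is unavailable once $p$ exceeds $n=n_1+n_2-2$.

\citet{Lopes2011} restored invertibility by projecting the data onto a few random
directions. \citet{Ouyang2026} repeat this $B$ times and combine the resulting
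$p$-values by the Cauchy rule of \citet{Liu2020}, which gives a statistic
$T_{\rm CRPT}$. Their main result, the one that justifies the critical value of
the test, is their Theorem~2.2. For Gaussian data whose covariance eigenvalues
are bounded away from zero and infinity, and for fixed $n$ and $B$, it states that
under $H_0$
\begin{align}\label{eq:target}
\frac{\PP(T_{\rm CRPT}>u)}{\PP(W_C>u)}\to1
\quad\text{as } u\to\infty \text{ and } p/\log u\to\infty,
\end{align}
where $W_C$ is standard Cauchy.

The usual route to a result of this kind is to show that two transformed
$p$-values are rarely extreme together, so that a large sum is due to a single
term; see \citet{Liu2020} and, for a general formulation, \citet{Yang2026}. The
only earlier proof of \eqref{eq:target} that we know, that of \citet{Ouyang2026},
takes this route. It conditions on the data, discards an exceptional event using
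concentration inequalities for quadratic forms and singular values, and bounds
both tails of a projected statistic using the densities of extreme Wishart
eigenvalues. After five lemmas, the resulting joint tail bounds are inserted into
the decomposition of \citet{Liu2020}.

We condition on the projections instead, and compare the whole joint law of the
$p$-values with that of independent ones. Approximate independence of projections
is a familiar idea. It reflects the near-orthogonality of a fixed number of
high-dimensional random vectors \citep{Hall2005}, and \citet{Wu2015} use it to
calibrate covariance tests. \citet{Zhao2026} also conditions on the projections,
and shows that a robust version of $T_{\rm CRPT}$ has the nominal size as
$n\to\infty$ if the overlap between projections vanishes. \citet{Li2021} show
that a product of Gaussian matrices with large inner dimension is close to a
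Gaussian matrix in total variation. These approximations control absolute error,
whereas the probabilities in \eqref{eq:target} may be almost exponentially small
in $p$. Our observation is that scale invariance controls the \emph{relative}
error, however rare the event.

This note makes two contributions.
\begin{itemize}
\item[1.] We prove \eqref{eq:target} from a pointwise inequality between Gaussian
densities and one moment bound. Apart from textbook properties of normal,
chi-square and Cauchy variables, the only input is the $F$ law of Hotelling's
statistic, which is already needed to define the test.
\item[2.] The same argument removes both restrictions on $u$ in
\eqref{eq:target} and supplies a rate. It also sharpens the pairwise tail
independence in Theorem~2.1 of \citet{Ouyang2026}.
\end{itemize}

Section~\ref{sec:test} defines the test and states the results, and
Section~\ref{sec:conclusion} discusses their scope. The Appendix contains the
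complete proofs.

\section{The Combined Test and Its Null Distribution}\label{sec:test}

This section first recalls the statistic of \citet{Ouyang2026}. We then state a
comparison theorem for the projected $p$-values and derive the two tail results
from it.

\subsection{The combined statistic}

Let $\bar\bx$ and $\bar\by$ be the sample means and let $\mathbf S$ be the pooled
sample covariance matrix, with divisor $n$. For $1\le k<n$ and matrices
$\bP_1,\ldots,\bP_B\in\RR^{k\times p}$, put
\begin{align}
T_b^2&=\frac{n_1n_2}{n_1+n_2}\,
\{\bP_b(\bar\bx-\bar\by)\}^\top(\bP_b\mathbf S\bP_b^\top)^{-1}
\{\bP_b(\bar\bx-\bar\by)\},\\
p_b&=1-F_{k,n-k+1}\Big(\frac{n-k+1}{nk}\,T_b^2\Big),
\end{align}
where $F_{k,n-k+1}$ is the distribution function of the $F(k,n-k+1)$ law. Thus
$p_b$ is the ordinary Hotelling $p$-value of the $k$-dimensional samples
$\{\bP_b\bx_i\}$ and $\{\bP_b\by_j\}$. We use the following classical fact
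\citep[Chapter~5]{Anderson2003}.
\begin{itemize}
\item[(H)] If all $n_1+n_2$ observations are independent draws from one
nonsingular normal law on $\RR^k$, with $k\le n$, then their two-sample Hotelling
$p$-value is uniform on $(0,1)$.
\end{itemize}
With $\phi(v)=\tan\{\pi(1/2-v)\}$, the combined statistic is
\begin{align}
T_{\rm CRPT}=\frac1B\sum_{b=1}^B\phi(p_b),
\end{align}
and the test rejects at nominal level $\alpha$ when $T_{\rm CRPT}\ge\phi(\alpha)$.

\subsection{Behavior under the null}

We work under the three conditions of \citet{Ouyang2026}.

\begin{condition}\label{cond:normal}
The observations are independent, with $\bx_i\sim N(\bmu_1,\bSig)$ and
$\by_j\sim N(\bmu_2,\bSig)$.
\end{condition}

\begin{condition}\label{cond:proj}
The entries of $\bP_1,\ldots,\bP_B$ are independent $N(0,1)$ variables, drawn
independently of the data, and $1\le k<n$.
\end{condition}

\begin{condition}\label{cond:eig}
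All eigenvalues of $\bSig$ lie in $[c_1,c_2]$, where $0<c_1\le c_2<\infty$ do not
depend on $p$.
\end{condition}

Under Condition~\ref{cond:proj}, the projected hypothesis
$\bP_b\bmu_1=\bP_b\bmu_2$ is almost surely equivalent to $H_0$, so we do not
distinguish between them. Write $\vol$ for Lebesgue measure.

\begin{theo}\label{theo:joint}
Assume Conditions~\ref{cond:normal}--\ref{cond:eig} and $H_0$. There are
constants $C$ and $p_0$, depending only on $n$, $B$ and $c_2/c_1$, such that for
all $p\ge p_0$ and all Borel sets $A\subset[0,1]^B$,
\begin{align}\label{eq:joint}
\big|\PP\{(p_1,\ldots,p_B)\in A\}-\vol(A)\big|\le\frac{C}{\sqrt p}\,\vol(A).
\end{align}
\end{theo}

The error in \eqref{eq:joint} is proportional to $\vol(A)$, so the set $A$ may
shrink with $p$ at any speed. Taking $A$ to be a square gives the joint tail of
two projected statistics.

\begin{theo}\label{theo:pair}
Assume Conditions~\ref{cond:normal}--\ref{cond:eig} and $H_0$. For fixed $n$, as
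$p\to\infty$,
\begin{align}\label{eq:pair}
\PP(T_i^2>t,\ T_j^2>t)=\{1+O(p^{-1/2})\}\,\PP(T_i^2>t)^2
\end{align}
uniformly in $t>0$ and $i\ne j$.
\end{theo}

If also $t\to\infty$, the right side of \eqref{eq:pair} is $o\{\PP(T_i^2>t)\}$.
This contains Theorem~2.1 of \citet{Ouyang2026}, which assumes $t\to\infty$ and
$\log t=o(p)$. Taking $A$ to be the rejection region gives the main result.

\begin{theo}\label{theo:cauchy}
Assume Conditions~\ref{cond:normal}--\ref{cond:eig} and $H_0$. With $C$ and $p_0$
as in Theorem~\ref{theo:joint}, for all $p\ge p_0$,
\begin{align}\label{eq:cauchy}
\sup_{u\in\RR}\left|\frac{\PP(T_{\rm CRPT}>u)}{\PP(W_C>u)}-1\right|
\le\frac{C}{\sqrt p}.
\end{align}
In particular, \eqref{eq:target} holds for fixed $n$ and $B$.
\end{theo}

By Theorem~\ref{theo:cauchy}, the size of the test is $\alpha\{1+O(p^{-1/2})\}$
uniformly in $\alpha\in(0,1)$. This includes a fixed level such as $0.05$, as well
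as levels that are exponentially small in $p$. Neither case is covered by
\eqref{eq:target}.

\begin{remark}
The proof gives explicit values of $C$ and $p_0$, but $C$ is very large and we
have not tried to reduce it. The bounds are meant for the regime of
\eqref{eq:target}, in which $n$ and $B$ are fixed. They give no useful numerical
guarantee at moderate $p$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the null tail of $T_{\rm CRPT}$ from the case of independent
$p$-values, in which the statistic is exactly Cauchy. The Cauchy transformation
enters only in the last step. Theorem~\ref{theo:joint} therefore also calibrates
any other combination rule that is exact under independence, such as Fisher's.

We have not revisited the power results of \citet{Ouyang2026}, which concern
$n\to\infty$. It would be of interest to find out how fast $n$ and $B$ may grow
with $p$ while the relative error in \eqref{eq:cauchy} still tends to zero.

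\appendix
\begin{center}
{\Large\bf Appendix}
\end{center}

Appendix~\ref{app:a} fixes notation. Appendix~\ref{app:b} proves
Theorem~\ref{theo:joint} and its two lemmas, and then deduces the other two
theorems.

\section{Notation}\label{app:a}

Put $d=kB$, $m=(n+2)d$ and $\rho=c_2/c_1$. Let $\bP\in\RR^{d\times p}$ be the
matrix obtained by stacking $\bP_1,\ldots,\bP_B$. For $p\ge d$ it has rank $d$
almost surely.

For a positive definite matrix $\bV$, write
$\kappa(\bV)=\lambda_{\max}(\bV)/\lambda_{\min}(\bV)$, and let $\gamma_{\bV}$ be
the law $N(\mathbf 0,\bV)$, with density $f_{\bV}$. A \emph{cone} is a Borel set
$K$ such that $aK=K$ for all $a>0$; it need not be convex. For a real random
variable $X$, write $\|X\|_s=(\EE|X|^s)^{1/s}$.

\section{Technical details}\label{app:b}

\subsection{Proof of Theorem~\ref{theo:joint}}

\begin{proof}
Let $p\ge14m$. Subtracting the common mean from all observations does not change
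any $p_b$, so assume $\bmu_1=\bmu_2=\mathbf 0$. Collect the projected data in
\[
\bZ=\bP\,[\bx_1,\ldots,\bx_{n_1},\by_1,\ldots,\by_{n_2}]
\in\RR^{d\times(n+2)}\cong\RR^m .
\]
Then $p_b=h(\bZ_b)$, where $\bZ_b$ is the $b$th block of $k$ rows and $h$ is the
Hotelling $p$-value of a $k\times(n+2)$ data matrix. (Set $h=1/2$ on the Lebesgue
null set where the pooled covariance is singular.) Multiplying the data by $a>0$
does not change $h$, so
\[
K=\big\{\bz\in\RR^{d\times(n+2)}:(h(\bz_1),\ldots,h(\bz_B))\in A\big\}
\]
is a cone. Under $\gamma_{\bI}$ the blocks $\bz_b$ are independent, and each
$h(\bz_b)$ is uniform by (H). Hence $\gamma_{\bI}(K)=\vol(A)$.

Given $\bP$, the columns of $\bZ$ are independent
$N(\mathbf 0,\bP\bSig\bP^\top)$ vectors. The conditional covariance matrix of
$\bZ$ is thus block diagonal with equal blocks, and its condition number is
$\kappa:=\kappa(\bP\bSig\bP^\top)$. Lemma~\ref{lemm:cone} gives
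\begin{align}
\kappa^{-m/2}\vol(A)\le\PP(\bZ\in K\mid\bP)\le\kappa^{m/2}\vol(A).
\end{align}
Using $1-\kappa^{-m/2}\le\kappa^{m/2}-1$ and averaging over $\bP$, we obtain
\[
\big|\PP\{(p_1,\ldots,p_B)\in A\}-\vol(A)\big|\le(\EE\kappa^{m/2}-1)\vol(A).
\]
Lemma~\ref{lemm:kappa} now yields \eqref{eq:joint} with $p_0=14m$ and
$C=m(2\rho d^2)^{(m+1)/2}$. Both constants increase with $k$, so their values at
$k=n-1$ serve for every $k<n$.
\end{proof}

\subsection{Technical lemmas for Theorem~\ref{theo:joint}}

The first lemma is elementary and we claim no novelty for it. It can also be read
off from the density of the angular central Gaussian law \citep{Tyler1987}.

\begin{lemm}\label{lemm:cone}
For every positive definite $\bV\in\RR^{m\times m}$ and every cone
$K\subset\RR^m$,
\[
\kappa(\bV)^{-m/2}\,\gamma_{\bI}(K)\le\gamma_{\bV}(K)
\le\kappa(\bV)^{m/2}\,\gamma_{\bI}(K).
\]
\end{lemm}

\begin{proof}
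Let $\ell$ and $L$ be the smallest and largest eigenvalues of $\bV$. Since
$\ell^m\le\det\bV\le L^m$ and
$\bz^\top\bz/L\le\bz^\top\bV^{-1}\bz\le\bz^\top\bz/\ell$, we have
\[
(\ell/L)^{m/2}f_{\ell\bI}(\bz)\le f_{\bV}(\bz)\le(L/\ell)^{m/2}f_{L\bI}(\bz),
\qquad \bz\in\RR^m .
\]
Integrate over $K$, and note that
$\gamma_{a\bI}(K)=\gamma_{\bI}(a^{-1/2}K)=\gamma_{\bI}(K)$ for every $a>0$.
\end{proof}

\begin{lemm}\label{lemm:kappa}
Assume Conditions~\ref{cond:proj} and~\ref{cond:eig}, and let
$\kappa=\kappa(\bP\bSig\bP^\top)$. For $p\ge14m$,
\[
\EE\kappa^{m/2}-1\le m(2\rho d^2)^{(m+1)/2}\,p^{-1/2}.
\]
\end{lemm}

\begin{proof}
The matrix $\bM=\bP\bSig\bP^\top/\tr\bSig$ has mean $\bI$. Its off-diagonal
entries have variance $\tr(\bSig^2)/(\tr\bSig)^2\le c_2/\tr\bSig\le\rho/p$, and
its diagonal entries have twice that variance. So the Frobenius norm
$\varepsilon$ of $\bM-\bI$ satisfies $\EE\varepsilon^2\le2\rho d^2/p$. The
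eigenvalues of $\bM$ are positive and within $\varepsilon$ of $1$, whence
$\kappa^{-1}\ge(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. By Bernoulli's
inequality, $1-\kappa^{-m/2}\le(m/2)(1-\kappa^{-1})\le m\varepsilon$. Multiplying
by $\kappa^{m/2}$ and applying the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:cs}
\EE\kappa^{m/2}-1\le m\,\EE(\varepsilon\kappa^{m/2})
\le m\,(2\rho d^2/p)^{1/2}\,\|\kappa\|_m^{m/2}.
\end{align}

A crude bound on $\|\kappa\|_m$ now suffices. Let $\bW=\bP\bP^\top$. Since
$c_1\bW\preceq\bP\bSig\bP^\top\preceq c_2\bW$ in the positive semidefinite order,
\[
\kappa\le\rho\,\kappa(\bW)\le\rho\,\tr(\bW)\tr(\bW^{-1}).
\]
Each $\bW_{jj}$ is $\chi^2_p$. Each $1/(\bW^{-1})_{jj}$ is $\chi^2_{p-d+1}$,
because by the Schur complement formula it is the squared distance from row $j$ of
$\bP$ to the span of the other $d-1$ rows. For positive integers $s<\nu/2$, the
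chi-square moments are
\[
\EE(\chi^2_\nu)^s=\prod_{i=0}^{s-1}(\nu+2i)\le(\nu+2s)^s,\qquad
\EE(\chi^2_\nu)^{-s}=\prod_{i=1}^{s}(\nu-2i)^{-1}\le(\nu-2s)^{-s}.
\]
Take $s=2m$. By the Cauchy--Schwarz and Minkowski inequalities,
\[
\|\kappa\|_m\le\rho\,\|\tr(\bW)\|_{2m}\,\|\tr(\bW^{-1})\|_{2m}
\le\rho d^2\,\frac{p+4m}{p-d+1-4m}\le2\rho d^2,
\]
where the last step uses $d\le m$ and $p\ge14m$. Substituting this into
\eqref{eq:cs} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:pair}}

\begin{proof}
Let $q=1-F_{k,n-k+1}\{(n-k+1)t/(nk)\}$, so that $T_b^2>t$ exactly when $p_b<q$.
By (H), applied conditionally on $\bP_i$, we have $\PP(T_i^2>t)=q$. Now apply
Theorem~\ref{theo:joint} to the two projections $\bP_i$ and $\bP_j$, with $B=2$
and $A=[0,q)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:cauchy}}

\begin{proof}
If $v_1,\ldots,v_B$ are independent and uniform on $(0,1)$, then the $\phi(v_b)$
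are independent standard Cauchy variables. Their average has characteristic
function $(e^{-|s|/B})^B=e^{-|s|}$, so it is standard Cauchy too; this is the
property on which \citet{Liu2020} based their rule. Hence
\[
A_u=\Big\{v\in(0,1)^B:\frac1B\sum_{b=1}^B\phi(v_b)>u\Big\}
\quad\text{satisfies}\quad \vol(A_u)=\PP(W_C>u),
\]
and \eqref{eq:joint} with $A=A_u$ is \eqref{eq:cauchy}. Finally, $u\to\infty$ and
$p/\log u\to\infty$ together force $p\to\infty$, so \eqref{eq:target} follows.
\end{proof}

\end{document}
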